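\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Harvesting of Two Interacting Populations under Large White Noise: Slow Convergence and Failure of the Liquidation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
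\maketitle

\begin{abstract}
For one population with a state constraint, Tran, Le, and Yin showed that the value of optimal harvesting and renewing tends to the value of immediate liquidation as the noise intensity $N$ grows. We determine how far this extends to two-species Lotka--Volterra systems. The two noises are multiplicative, with common intensity $N$ and correlation $\rho\in(-1,1)$, and a dissipativity condition keeps the value finite. We prove that at interior states the excess over the liquidation value behaves in one of three ways. It is $O(N^{-2}\log N)$; or $\rho>0$ and it has the exact order $N^{-2(1-\rho)/(1+\rho)}(\log N)^{-1/2}$; or it stays bounded away from zero. All three cases occur in one family of predator-prey models, and every exponent in $(0,2)$ is attained. In this family the liquidation limit fails, even for independent noises, exactly when the price of renewing the predator is below a critical level. That level is exponentially large when self-limitation is weak.

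\bigskip\noindent{\bf Key words.} Harvesting problem, singular control, large noise, Lotka--Volterra system, rate of convergence, state constraint
\end{abstract}

\section{Introduction}

This paper is concerned with the value of harvesting and renewing a stochastic ecosystem when the environmental noise is large. Harvesting of a diffusion is a singular control problem. It is treated in \cite{AS98} for one species, in \cite{SSZ11} with regime switching, and in \cite{LO01,TY17} for interacting species. Renewing, also called seeding or stocking, is included in \cite{HTPY19,HT20,HTU21}.

One expects that a very noisy population should be harvested at once, because the noise will drive it to extinction. This explanation, with a numerical experiment, is given in \cite[Section 3.1]{HTPY19}; see also \cite{AS98,TY17} for the effect of noise on harvesting. The work closest to ours is that of Tran, Le, and Yin \cite{TLY}. They consider one species with regular and impulsive controls, stopped when it falls below a level $\lambda>0$. Under growth conditions on the drift, they prove that the value function tends to $q(x-\lambda)$ as the noise intensity $N$ tends to infinity \cite[Theorems 3.6 and 3.7]{TLY}. Here $x$ is the initial size and $q$ is the net unit price. We call this the \emph{liquidation limit}. For multiplicative noise their proof gives the rate $O(N^{-2})$, since the constant $K_\e$ in it may be taken proportional to $N^2$. Their last section notes that large noise is harder to analyze for several species.

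We study two-species Lotka--Volterra systems in the formulation of \cite{TLY}. The noises are multiplicative, with common intensity $N$ and correlation $\rho\in(-1,1)$. Let $D_N$ be the excess of the value over the liquidation value. Under assumption (A) of Section~\ref{sec:for}, our results are the following.
\begin{itemize}
\item[(i)] At interior states, either $D_N=O(N^{-2}\log N)$, or $\rho>0$ and $D_N$ lies between two positive multiples of
$$N^{-2(1-\rho)/(1+\rho)}(\log N)^{-1/2},$$
or $D_N$ stays bounded away from zero (Theorem~\ref{thm:main}). No intermediate rate occurs, even at critical values of the parameters.
\item[(ii)] The second case occurs for every $\rho\in(0,1)$ in suitable predator-prey models with logistic self-limitation. Hence no power of $N$ bounds the rate for all systems in which the liquidation limit holds. One explicit model has $D_N$ of exact order $(N\log N)^{-1/2}$ (Example~\ref{exm:1}).
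\item[(iii)] In the same family of models the liquidation limit fails if and only if the price of renewing the predator is below a critical level $r^*$. This holds for every $\rho$, including $\rho=0$. The level $r^*$ exceeds the selling price, and $\log r^*$ has order $1/\eta$ as the self-limitation $\eta$ tends to zero (Theorem~\ref{thm:pp}). Each species, taken alone, satisfies the hypotheses of \cite[Theorem 3.6]{TLY}.
\end{itemize}
We know of no earlier lower bounds of this kind for harvesting problems.

The reason for these effects is that a population reaches a size of order $N^2$ with small probability, and at that size the interaction is as strong as the noise. The second case comes from joint excursions of the two species. In the third case an excursion of one species suffices, because the other can be bought when it happens.

The verification argument and the gradient bounds below follow \cite[Lemma 3.1 and Theorem 3.3]{TLY}. We also use two classical devices, Perron's method and Doob's $h$-transform. The factor $(\log N)^{-1/2}$ has the same origin as the known prefactor in the probability that a Brownian motion with drift hits a distant quadrant \cite{DHJR18}. We prove the estimates we need, since we must also control the cost of waiting for that event.

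Section~\ref{sec:for} sets up the problem. Section~\ref{sec:pro} relates the value function to a rescaled problem that does not contain $N$. Section~\ref{sec:noise} proves the trichotomy. Section~\ref{sec:exm} gives the examples, and Section~\ref{sec:rem} closes with remarks.

\section{Formulation}\label{sec:for}

Let $w=(w_1,w_2)$ be a planar Brownian motion whose components are standard and have correlation $\rho\in(-1,1)$. Let $\Lambda$ be an independent Markov chain on a finite set $\cM$ with generator $\Gamma$. We use the augmented filtration generated by $(w,\Lambda)$. Given a real $2\times2$ matrix $A$ and growth rates $\mu_i(\al)$, put
$$B_i(x)=-x_i(Ax)_i,\qquad b_i(x,\al)=\mu_i(\al)x_i+B_i(x),\qquad i=1,2.$$
For $N\ge2$ the controlled populations satisfy $X(0-)=x$, $\Lambda(0)=\al$, and
\begin{equation}\label{e:sde}
dX_i=\big[b_i(X,\Lambda)-f_i(X,C)\big]dt+NX_i\,dw_i-dY_i+dZ_i,\qquad i=1,2.
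\end{equation}
Here $C$ is a regular control with values in a compact set $\mathcal U\ni0$. The processes $Y_i$ and $Z_i$ are the amounts of species $i$ harvested and renewed by impulses. Fix $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_i>0$, and let
$$\cS=[\lambda_1,\infty)\times[\lambda_2,\infty),\qquad \tau=\inf\{t\ge0:X(t)\notin\cS\}.$$
With a discount rate $\delta>0$, price vectors $q,r$, and a price-cost function $p$, the payoff of $\Psi=(C,Y,Z)$ is
$$J_N(x,\al,\Psi)=\E\Big[\int_0^\tau e^{-\delta t}p(X,\Lambda,C)\,dt+\int_{[0,\tau]}e^{-\delta t}\big(q\cdot dY-r\cdot dZ\big)\Big].$$

\medskip\noindent{\bf Control strategy.}
For $(x,\al)\in\cS\times\cM$, a strategy $\Psi$ is admissible if the following hold.
\begin{itemize}
\item[(a)] $C$ is progressively measurable. The processes $Y_i,Z_i$ are adapted, nondecreasing, right-continuous and piecewise constant, with $Y(0-)=Z(0-)=0$.
\item[(b)] Equation \eqref{e:sde} has a unique solution up to $\tau$, and $X(t)\in\cS$ for all finite $t\le\tau$.
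\item[(c)] $\cZ:=\E\int_{[0,\tau]}e^{-\delta t}\,d(Z_1+Z_2)<\infty$.
\end{itemize}
The value function $V_N(x,\al)$ is the supremum of $J_N(x,\al,\Psi)$ over admissible $\Psi$. If $x-\lambda$ is harvested at time $0$ and nothing else is done, then $\tau=0$ almost surely and the payoff is $q\cdot(x-\lambda)$. Hence
$$D_N(x,\al):=V_N(x,\al)-q\cdot(x-\lambda)\ge0 .$$

The following assumption is in force throughout.
\begin{itemize}
\item[(A)]
\begin{itemize}
\item[(a)] The functions $f$ and $p$ are bounded and continuous, $f(\cdot,0)=0$, and $f(x,c)$ is locally Lipschitz in $x$ uniformly in $c$.
\item[(b)] There are $\bar q\in\R^2$ and $\ka_0>0$ such that $0<q_i\le\bar q_i<r_i$ for $i=1,2$, and
$$\bar q\cdot B(y)\le-\ka_0|y|^2\quad\text{for } y\in\R_+^2=[0,\infty)^2 .$$
\end{itemize}
\end{itemize}

\begin{rem}
Condition (A)(b) says that crowding destroys value at some prices between the selling and the renewing prices. It rules out unlimited profit from buying one species to feed the other. It implies $A_{ii}>0$.
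\end{rem}

\noindent{\bf Notation.}
We write $k=r-q$, $\one=(1,1)$, and $e^z=(e^{z_1},e^{z_2})$. The interior of $\cS$ is $\cS^\circ$. Inequalities and maxima of vectors are taken by components. The letters $K$ and $\ka$ denote positive constants that may change from line to line and never depend on $N$. Finally,
$$\cL_0\Phi=\tfrac12y_1^2\partial_{11}\Phi+\rho y_1y_2\partial_{12}\Phi+\tfrac12y_2^2\partial_{22}\Phi,\qquad
\cG\Phi=\cL_0\Phi+B\cdot(q+\nabla\Phi).$$
The operators $\cL_0$ and $y_i\partial_i$ commute with dilations of each coordinate.

\section{Properties of the Value Function}\label{sec:pro}

Let $L$ be an elliptic operator with smooth coefficients, positive definite second-order part and no zeroth-order term. Let $h$ be continuous and let $u$ be locally Lipschitz on an open set. We understand $Lu+h\le0$ in the sense of distributions, and we use three standard facts.
\begin{itemize}
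\item[(F1)] The inequality is equivalent to its viscosity form: $L\phi+h\le0$ at every point where a smooth function $\phi$ touches $u$ from below \cite{Ishii95}.
\item[(F2)] It is preserved by locally uniform limits, and by the infimum of a family if that infimum is continuous \cite[Lemmas 4.2 and 6.1]{CIL92}.
\item[(F3)] Let $\xi$ be the diffusion generated by $L$, started at $y$. If a stopping time $\sigma$ does not exceed the exit time from a relatively compact open subset, then
$u(y)\ge\E\big[u(\xi(\sigma))+\int_0^\sigma h(\xi)\,dt\big]$.
\end{itemize}
Where we use (F3), the second-order coefficients are constant in suitable coordinates. It then follows by mollifying $u$ and applying It\^o's formula.

Let $\cW$ be the set of Lipschitz functions $\Phi:\R_+^2\to\R_+$ that satisfy, on $(0,\infty)^2$,
\begin{equation}\label{e:super}
0\le\partial_i\Phi\le k_i\ \text{ a.e.}\quad(i=1,2),\qquad \cG\Phi\le0 .
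\end{equation}
By (A)(b), the function $(\bar q-q)\cdot y$ belongs to $\cW$. Define
$$W(y)=\inf_{\Phi\in\cW}\Phi(y).$$
By (F2), $W\in\cW$, and $0\le W(y)\le(\bar q-q)\cdot y$. The function $W$ depends only on $(A,q,r,\rho)$. Our first lemma says that a barrier for $W$ has to be checked only where it lies below $W$.

\begin{lem}\label{lem:comp}
Let $\Phi\ge0$ be locally Lipschitz on an open set $O'\subset(0,\infty)^2$, and let $O=\{y\in O':\Phi(y)<W(y)\}$. Suppose that the closure of $O$ in $(0,\infty)^2$ lies in $O'$, and that \eqref{e:super} holds on $O$. Then $O$ is empty.
\end{lem}

\begin{proof}
Let $\widehat W$ equal $\Phi$ on $O$ and $W$ on $(0,\infty)^2\setminus O$. It equals $\min\{\Phi,W\}$ on $O'$, so it is locally Lipschitz and satisfies the gradient bounds in \eqref{e:super}. It therefore extends to a Lipschitz function on $\R_+^2$. On $O$ we have $\cG\widehat W\le0$. At a point outside $O$, a function touching $\widehat W$ from below also touches $W$ from below. By (F1), $\widehat W\in\cW$. Thus $\widehat W\ge W$.
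\end{proof}

Next we consider the traces $W_1(s)=W(s,0)$ and $W_2(s)=W(0,s)$. Put $m_i=A_{ii}r_i$.

\begin{lem}\label{lem:trace}
For $i=1,2$ we have $\frac12W_i''\le A_{ii}(q_i+W_i')$ on $(0,\infty)$. The limit
$$\gamma_i=\lim_{s\downarrow0}W_i(s)/s$$
exists, and
\begin{equation}\label{e:trace}
W_i(s)\le\gamma_is+m_is^2,\qquad W_i'(s)\le W_i(s)/s+m_is\ \text{ a.e.}
\end{equation}
\end{lem}

\begin{proof}
Take $i=1$. For $0<\e\le1$, the function $u_\e(y)=W(y_1,\e y_2)$ satisfies
$$\cL_0u_\e\le A_{11}y_1^2(q_1+\partial_1u_\e)+K\e|y|^2,$$
because $\nabla W$ is bounded. As $\e\to0$, $u_\e(y)\to W_1(y_1)$ locally uniformly. This gives the first assertion. Since $q_1+W_1'\le r_1$, the function $W_1(s)-m_1s^2$ is concave. It is also Lipschitz and vanishes at $0$. The other assertions follow.
\end{proof}

We now relate $D_N$ to $W$.

\begin{thm}\label{thm:scale}
There are constants $K,K_0$ such that the following hold for all $N\ge2$ and $\al\in\cM$.
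\begin{itemize}
\item[\rm(a)] $D_N(x,\al)\le K|x|$ on $\cS$. The function $D_N(\cdot,\al)$ is Lipschitz, with $0\le\partial_iD_N\le k_i$.
\item[\rm(b)] $N^2\cL_0D_N+B\cdot(q+\nabla D_N)\le K|x|$ on $\cS^\circ$. In particular,
\begin{equation}\label{e:key}
\cL_0D_N\le K_0N^{-2}|x|^2\quad\text{on }\cS^\circ .
\end{equation}
\item[\rm(c)] $D_N(x,\al)\le N^2W(x/N^2)+K|x|N^{-2}\log N$ on $\cS$.
\item[\rm(d)] $N^{-2}D_N\big((N^2y)\vee\lambda,\al\big)\to W(y)$ as $N\to\infty$, locally uniformly on $\R_+^2$.
\end{itemize}
\end{thm}

\begin{proof}
We start with a verification inequality. Let $\Phi\in C^2(\cS)$ be nonnegative, with $q_i\le\partial_i\Phi\le r_i-\e$ for some $\e\ge0$. Suppose that, for all regimes and all values of the control,
$$N^2\cL_0\Phi+(b-f)\cdot\nabla\Phi+p\le h_1-h_2,$$
where $h_1,h_2\ge0$ are continuous on $\cS$. Apply Dynkin's formula to $e^{-\delta t}\Phi(X(t))$ up to $T_n=n\wedge\tau\wedge\inf\{t:|X(t)|\ge n\}$. Each jump of $\Phi(X)$ is at most $-q\cdot\Delta Y+(r-\e\one)\cdot\Delta Z$. Use $\Phi\ge0$ and let $n\to\infty$. Since $\cZ<\infty$ and $p$ is bounded, we obtain
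\begin{equation}\label{e:ver}
J_N+\e\cZ+\E\int_0^\tau e^{-\delta t}h_2(X)\,dt\le\Phi(x)+\E\int_0^\tau e^{-\delta t}h_1(X)\,dt .
\end{equation}
Put $I_j=\E\int_0^\tau e^{-\delta t}|X|^jdt$. We shall use repeatedly that $|x|\ge|\lambda|>0$ on $\cS$.

(a) Take $\Phi=\bar q\cdot x$. By (A)(b) we may choose $\e=\min_i(r_i-\bar q_i)$, $h_2=\ka_0|x|^2/2$, and $h_1$ constant. Then \eqref{e:ver} gives $V_N\le K|x|$, and also
\begin{equation}\label{e:apriori}
\cZ+I_2\le K|x|\quad\text{for every strategy with }J_N\ge0 .
\end{equation}
An impulse at time $0$ can move $x$ to any $x'\in\cS$. Hence
$$V_N(x,\al)\ge V_N(x',\al)+q\cdot(x-x')^+-r\cdot(x'-x)^+,$$
which gives the gradient bounds.

(b) Let $\xi$ be the uncontrolled process. Let $\sigma$ be a bounded stopping time not exceeding its exit time from a closed ball in $\cS^\circ$. Consider the strategy that waits until $\sigma$, moves by an impulse to the nearest point of a finite $\e$-net of the ball, and then follows an $\e$-optimal strategy for that point and the current regime. Letting $\e\to0$ gives
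$$V_N(x,\al)\ge\E\Big[\int_0^\sigma e^{-\delta t}p(\xi,\Lambda,0)\,dt+e^{-\delta\sigma}V_N(\xi(\sigma),\Lambda(\sigma))\Big].$$
Stop also at the first jump of $\Lambda$, and use $V_N\ge0$ in the other regimes. Dynkin's formula for a test function then yields
$$N^2\cL_0V_N+b(\cdot,\al)\cdot\nabla V_N-(\delta+|\Gamma_{\al\al}|)V_N+p(\cdot,\al,0)\le0$$
for $V_N(\cdot,\al)$ in the viscosity sense, and so in distributions. Now (b) follows from (a) and $|b-B|\le K|x|$.

(c) It suffices to consider strategies with $J_N\ge0$. Let $\psi(s)=s\log(1+N^2/s)$. For $s\ge\lambda_i$,
$$0\le\psi(s)\le Ks\log N,\qquad 0\le\psi'(s)\le K\log N,\qquad \psi''(s)=-\frac{N^4}{s(s+N^2)^2}.$$
Apply Dynkin's formula to $e^{-\delta t}\psi(X_i)$, localized as above. Since $|b-f|\le K|x|^2$ on $\cS$, \eqref{e:apriori} gives
$$\frac{N^2}2\,\E\int_0^\tau e^{-\delta t}\frac{N^4X_i}{(X_i+N^2)^2}\,dt\le\psi(x_i)+K(\cZ+I_2)\log N\le K|x|\log N .$$
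We have $s\le4N^4s/(s+N^2)^2+s^2/N^2$ for all $s>0$. Therefore
\begin{equation}\label{e:I1}
I_1\le K|x|N^{-2}\log N .
\end{equation}
For $0<\e\le1$, let $\chi_\e$ be a smooth probability density supported in $[0,\e]^2$, and put
$$W^\e(y)=\int W(y_1e^{-z_1},y_2e^{-z_2})\chi_\e(z)\,dz .$$
This function is smooth and nonnegative on $(0,\infty)^2$, and $0\le\partial_iW^\e\le k_i$. The averaging commutes with $\cL_0$ and $y_i\partial_i$, and it moves $y$ by at most $\e|y|$. Hence $\cG W^\e\le K\e|y|^2$. For $\Phi(x)=q\cdot(x-\lambda)+N^2W^\e(x/N^2)$ we get
$$N^2\cL_0\Phi+B\cdot\nabla\Phi=N^4(\cG W^\e)(x/N^2)\le K\e|x|^2 .$$
By \eqref{e:ver}, $J_N\le\Phi(x)+K\e I_2+KI_1$. Let $\e\to0$ and use \eqref{e:apriori} and \eqref{e:I1}.

(d) Denote the function on the left by $u_N$. By (a), the $u_N$ are locally uniformly bounded and satisfy the gradient bounds in \eqref{e:super}. By (b), $\cG u_N\le KN^{-2}|y|$ for $y>\lambda/N^2$. So every locally uniform limit point belongs to $\cW$ and is at least $W$. By (c), it is at most $W$.
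\end{proof}

\section{Impact of Large White Noise}\label{sec:noise}

Let $\gamma=(\gamma_1,\gamma_2)$ be as in Lemma~\ref{lem:trace}, and define
$$\Theta=\sup_{s>0}\frac{W(s\one)}{s^2}\in[0,\infty],\qquad \theta=\frac{1-\rho}{1+\rho}.$$

\begin{thm}\label{thm:main}
Let {\rm(A)} hold and let $\rho\in(-1,1)$. For every compact subset of $\cS^\circ$ there are $\ka,K>0$ such that the following hold for all $x$ in that set, all $\al\in\cM$, and all large $N$.
\begin{itemize}
\item[\rm(I)] If $\gamma=0$, and either $\rho\le0$ or $\Theta<\infty$, then $0\le D_N(x,\al)\le KN^{-2}\log N$.
\item[\rm(II)] If $\gamma=0$, $\rho>0$ and $\Theta=\infty$, then
$$\frac{\ka}{N^{2\theta}\sqrt{\log N}}\le D_N(x,\al)\le\frac{K}{N^{2\theta}\sqrt{\log N}} .$$
\item[\rm(III)] If $\gamma\ne0$, then $\ka\le D_N(x,\al)\le K$.
\end{itemize}
Exactly one case applies, and it is determined by $(A,q,r,\rho)$.
\end{thm}

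The proof is completed at the end of this section.

\subsection{Gaussian Estimates}\label{sec:gauss}

In this subsection $\rho\in(0,1)$. Put $\nu=1/(1+\rho)\in(\frac12,1)$, so that $2\nu=1+\theta$ and $\cL_0(y_1y_2)^\nu=0$. For a function $u$ on a subset of $(0,\infty)^2$, write
$$\wt u(z)=e^{-\nu(z_1+z_2)}u(e^z).$$
This transform turns $y_i\partial_i$ into $\partial_i+\nu$. It turns $\cL_0$ into
$$\wt\cL=\tfrac12\partial_{11}+\rho\,\partial_{12}+\tfrac12\partial_{22}+\tfrac12(\partial_1+\partial_2),$$
the generator of $\beta(t)=z+w(t)+\frac t2\one$. Let $\cR h(z)=\E_z\int_0^\infty h(\beta(t))\,dt$. With $\Pi=[0,1]^2$ and $\varsigma>0$, put
$$g=\cR 1_\Pi,\qquad F_\varsigma=\cR\big(e^{-\varsigma|\cdot|}\big).$$

\begin{lem}\label{lem:green}
The following hold, with constants depending only on $\rho$, $\varsigma$ and $\cK$.
\begin{itemize}
\item[\rm(a)] $\ka e^{-\varsigma|z|}\le F_\varsigma(z)\le K(1+|z|)^{-1/2}$ and $g(z)\le K(1+|z|)^{-1/2}$.
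\item[\rm(b)] $g(-\ell\one)\ge\ka\ell^{-1/2}$ for $\ell\ge1$.
\item[\rm(c)] If $\cK$ is an open cone containing $-\one$, then $g(z)\le Ke^{-\ka|z|}$ for $z\notin\cK$.
\end{itemize}
\end{lem}

\begin{proof}
Let $n_t$ be the density of $w(t)$, and let $G(z)=\int_0^\infty n_t(z-\frac t2\one)\,dt$. Then $\cR h(z)=\int G(z'-z)h(z')\,dz'$.

(a) Substitute $t=\sqrt2|z|e^v$ and use $4\sinh^2(v/2)\ge v^2$. This gives
$$G(z)\le K\int_0^\infty\exp\Big(-\ka\frac{(|z|-t/\sqrt2)^2}{t}\Big)\frac{dt}t\le K\int_\R e^{-\ka|z|v^2}dv\le K|z|^{-1/2}.$$
The upper bounds follow by splitting the convolution at $|z'-z|=(1+|z|)/2$. The triangle inequality gives $F_\varsigma(z)\ge e^{-\varsigma|z|}F_\varsigma(0)$.

(b) If $z'\in\Pi$ and $2\ell\le t\le2\ell+\sqrt\ell$, then $n_t(z'+\ell\one-\frac t2\one)\ge\ka/\ell$. Integrate over $z'$ and $t$.

(c) By homogeneity and compactness, $|z+\frac t2\one|\ge\ka(|z|+t)$ for $z\notin\cK$ and $t\ge0$. For large $|z|$, the Gaussian tail bound then gives $\PP_z(\beta(t)\in\Pi)\le Ke^{-\ka(|z|+t)}$. Integrate over $t$. For bounded $|z|$, use (a).
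\end{proof}

\subsection{Upper Bounds}

We return to general $\rho\in(-1,1)$.

\begin{lem}\label{lem:barrier}
There is a constant $K_1$, depending only on $A,q,\bar q,r$, with the following property. Let $a\in(0,1)$, and let $H$ be a smooth function on $(0,\infty)^2$ such that
\begin{equation}\label{e:H}
0\le y_i\partial_iH\le aH,\qquad -\cL_0H\ge y_1y_2,\qquad(1-a)H\ge y_1y_2\qquad\text{on }(0,1)^2 .
\end{equation}
Then $W(y)\le W_1(y_1)+W_2(y_2)+K_1H(y)$ on $(0,1)^2$.
\end{lem}

\begin{proof}
Let $\Phi$ be the right side and let $O=\{y\in(0,1)^2:\Phi<W\}$. For $\{i,j\}=\{1,2\}$ we have $W(y)\le W_j(y_j)+k_iy_i$. Hence
\begin{equation}\label{e:onO}
K_1H(y)<k_iy_i-W_i(y_i)\quad\text{on }O,\qquad i=1,2 .
\end{equation}
With the last inequality in \eqref{e:H}, this gives $y_1,y_2<(1-a)|k|/K_1$ on $O$. So $O\subset(0,\frac12)^2$ if $K_1\ge2|k|$.

Use \eqref{e:trace}, \eqref{e:onO} and $W_i(y_i)/y_i\le\bar q_i-q_i$. Almost everywhere on $O$,
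\begin{align*}
0\le\partial_i\Phi&\le\frac{W_i(y_i)}{y_i}+m_iy_i+a\Big(k_i-\frac{W_i(y_i)}{y_i}\Big)\\
&\le k_i-(1-a)\Big(r_i-\bar q_i-\frac{m_i|k|}{K_1}\Big).
\end{align*}
This is at most $k_i$ when $K_1$ is large. Next,
\begin{align*}
\cG\Phi={}&\sum_iy_i^2\big[\tfrac12W_i''-A_{ii}(q_i+W_i')\big]-y_1y_2\big[A_{12}(q_1+W_1')+A_{21}(q_2+W_2')\big]\\
&+K_1\cL_0H+K_1B\cdot\nabla H .
\end{align*}
The first sum is nonpositive by Lemma~\ref{lem:trace}. On $O$, \eqref{e:H} and \eqref{e:onO} give
$$K_1|B\cdot\nabla H|\le K|y|K_1H\le K|y|\min\{y_1,y_2\}\le Ky_1y_2,$$
with $K$ independent of $K_1$, $a$ and $H$. Thus $\cG\Phi\le(K-K_1)y_1y_2\le0$ on $O$ for large $K_1$. By Lemma~\ref{lem:comp}, $O$ is empty.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\omega_N=N^{-2}\log N$ if $\rho\le0$, and let $\omega_N=N^{-2\theta}(\log N)^{-1/2}$ if $\rho>0$. On every bounded subset of $\cS$, for all $\al$ and all large $N$,
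$$D_N(x,\al)\le\gamma\cdot x+K\omega_N .$$
\end{thm}

\begin{proof}
Let $x\le U\one$ with $U\ge1$ fixed, and put $s=U/N^2<1$. Let $H$ satisfy \eqref{e:H}. Theorem~\ref{thm:scale}(c), Lemma~\ref{lem:barrier} and \eqref{e:trace} give
$$D_N(x,\al)\le\gamma\cdot x+K_1N^2H(s\one)+KN^{-2}\log N .$$
It remains to find $H$ with $N^2H(s\one)\le K\omega_N$.

Suppose $\rho\le0$. Take $a=1-1/\log N\ge\frac12$ and $H=2(y_1y_2)^a/(1-a)$. Then $\cL_0H=(a(a-1)+\rho a^2)H\le-a(1-a)H$, so \eqref{e:H} holds. Moreover, $H(s\one)\le2e^4s^2\log N$.

Suppose $\rho>0$. Fix $a\in(\nu,1)$ and put
$$\varphi(y)=\frac{y_1^a}{1+y_1^a}\cdot\frac{y_2^a}{1+y_2^a}.$$
Then $0\le y_i\partial_i\varphi\le a\varphi$, and $\varphi\ge y_1y_2/4$ on $(0,1)^2$. Also $\wt\varphi(z)\le e^{-(a-\nu)|z|}$, and each derivative of $\wt\varphi$ is bounded by a multiple of $\wt\varphi$. Define $H_0$ by $\wt H_0=\cR\wt\varphi$. It is smooth and positive, and $\cL_0H_0=-\varphi$. Since $\cR$ preserves order and commutes with $\partial_i+\nu$, we have $0\le y_i\partial_iH_0\le aH_0$. Integration gives $H_0(y)\ge(y_1y_2)^aH_0(\one)$ on $(0,1)^2$. Hence a constant multiple $H$ of $H_0$ satisfies \eqref{e:H}. By Lemma~\ref{lem:green}(a), $H(s\one)\le Ks^{1+\theta}|\log s|^{-1/2}$.
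\end{proof}

\subsection{Lower Bounds}

A lower bound at one state carries over to every interior state.

\begin{lem}\label{lem:spread}
For each $x^*\in\cS$ and each compact subset of $\cS^\circ$ there are $\ka,K>0$ such that
$D_N(x,\al)\ge\ka D_N(x^*,\al)-KN^{-2}$ for all $x$ in that set.
\end{lem}

\begin{proof}
Since $D_N$ is nondecreasing, it suffices to treat one point $x\in\cS^\circ$. Choose a bounded open rectangle, with closure in $\cS^\circ$, that contains $x$ and $x^*+\one$. The diffusion generated by $\cL_0$ is $\xi_i(t)=x_ie^{w_i(t)-t/2}$. With positive probability it stays in the rectangle up to time $1$ and satisfies $\xi(1)\ge x^*$. Apply (F3) to \eqref{e:key}, stopping at time $1$ or on exit, and use $D_N\ge0$.
\end{proof}

In the next proof the controller waits for a joint excursion and gives up when the two sizes become too unequal. The gain and the cost of waiting then have the same order. The hypothesis $\Theta=\infty$ makes the gain the larger of the two.

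\begin{thm}\label{thm:slow}
Suppose that $\rho>0$ and $\Theta=\infty$. On every compact subset of $\cS^\circ$, for all $\al$ and all large $N$,
$$D_N(x,\al)\ge\ka N^{-2\theta}(\log N)^{-1/2}.$$
\end{thm}

\begin{proof}
\emph{Step 1: a hitting estimate.} Consider the open cone
$$\cK=\{z:\ 2\max\{z_1,z_2\}-\nu(z_1+z_2)<-(1-\nu)|z|\}.$$
It contains $-\one$ and lies in the negative quadrant. By its definition and Lemma~\ref{lem:green}(c), we can fix $\varsigma>0$ such that
\begin{equation}\label{e:cone}
e^{-\nu(z_1+z_2)}|e^z|^2\le2e^{-\varsigma|z|}\ \text{ on }\cK,\qquad g(z)\le Ke^{-2\varsigma|z|}\ \text{ off }\cK .
\end{equation}
For $R\ge2$ and $\ell\ge1$, define the bounded open set
$$O=\Big(\big(\cK\cup\{|z|<R\}\big)\cap\{z>-(\ell+R)\one\}\Big)\setminus\Pi .$$
Start $\beta$ at $-\ell\one\in O$, and let $\sigma$ be its exit time from $O$. At least one of the following events occurs:
\begin{gather*}
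E_1=\{\beta(\sigma)\in\Pi\},\qquad E_2=\{\beta(\sigma)\notin\cK,\ |\beta(\sigma)|\ge R\},\\
E_3=\{\min_i\beta_i(\sigma)=-\ell-R\}.
\end{gather*}
The strong Markov property gives
$$g(-\ell\one)=\E g(\beta(\sigma)),\qquad \E F_\varsigma(\beta(\sigma))\le F_\varsigma(-\ell\one).$$
On $E_2$ we have $g(\beta(\sigma))\le Ke^{-\varsigma R}F_\varsigma(\beta(\sigma))$, by \eqref{e:cone} and Lemma~\ref{lem:green}(a). On $E_3$ we have $g(\beta(\sigma))\le K\ell^{-1/2}$. Also $\PP(E_3)\le2e^{-R}$, because each $\beta_i$ is a Brownian motion with drift $\frac12$. Lemma~\ref{lem:green} now gives
$$\ka\ell^{-1/2}\le K\PP(E_1)+K\big(e^{-\varsigma R}+e^{-R}\big)\ell^{-1/2},$$
with constants depending only on $\rho$. Fix $R$ so large that, for some $\ka_1>0$,
\begin{equation}\label{e:hit}
\PP(E_1)\ge\ka_1\ell^{-1/2}\quad\text{for all }\ell\ge1 .
\end{equation}
With $R$ fixed, \eqref{e:cone} shows that $e^{-\nu(z_1+z_2)}|e^z|^2\le Ke^{-\varsigma|z|}$ on $O$. Therefore
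\begin{equation}\label{e:cost}
\E\int_0^\sigma e^{-\nu(\beta_1+\beta_2)}|e^{\beta}|^2dt\le KF_\varsigma(-\ell\one)\le K_2\ell^{-1/2}.
\end{equation}
The constants $R,\ka_1,K_2$ depend only on $\rho$.

\emph{Step 2: choice of the scale.} Let $\Theta_0=e^2(1+K_0K_2)/\ka_1$, with $K_0$ from \eqref{e:key}. Since $\Theta=\infty$, we can fix $s>0$ with $W(s\one)>\Theta_0s^2$. Put
$$u(y)=\frac{D_N(N^2sy,\al)}{N^2s^2}.$$
By Theorem~\ref{thm:scale}(d), $u(\one)\ge\Theta_0$ for large $N$. As $u$ is nondecreasing, $\wt u\ge e^{-2}\Theta_0$ on $\Pi$. By \eqref{e:key}, $\cL_0u\le K_0|y|^2$, that is,
$$\wt\cL\,\wt u\le K_0e^{-\nu(z_1+z_2)}|e^z|^2 .$$
Let $s^*=2e^R\max_i\lambda_i$ and $\ell=\log(N^2s/s^*)$. Then $N^2se^z\in\cS^\circ$ for all $z$ in the closure of $O$. By (F3), \eqref{e:hit}, \eqref{e:cost} and $\wt u\ge0$,
$$\wt u(-\ell\one)\ge\big(e^{-2}\Theta_0\ka_1-K_0K_2\big)\ell^{-1/2}=\ell^{-1/2}.$$
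In the original variables this reads
$$D_N(s^*\one,\al)\ge N^2s^2\Big(\frac{s^*}{N^2s}\Big)^{1+\theta}\ell^{-1/2}\ge\ka N^{-2\theta}(\log N)^{-1/2}.$$
Since $\theta<1$, Lemma~\ref{lem:spread} finishes the proof.
\end{proof}

We turn to excursions of one species. Renewing enters through the bound $\partial_jD_N\le k_j$ for the other species.

\begin{thm}\label{thm:fail}
There is a constant $K$ such that, for $i=1,2$ and all $(x,\al)\in\cS\times\cM$,
$$\liminf_{N\to\infty}D_N(x,\al)\ge\gamma_ix_i-K\log(2+x_i).$$
\end{thm}

\begin{proof}
Take $i=1$. Let $\chi$ be a smooth probability density with compact support in $(\lambda_2,\lambda_2+1)$. For $s\ge\lambda_1$ put
$$u(s)=\int D_N((s,t),\al)\chi(t)\,dt,\qquad v(s)=\int t\,\partial_2D_N((s,t),\al)\chi(t)\,dt .$$
By Theorem~\ref{thm:scale}(a),
\begin{equation}\label{e:uv}
0\le u(s)-D_N((s,\lambda_2),\al)\le k_2,\qquad 0\le u(s)\le Ks,\qquad|v(s)|\le K .
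\end{equation}
Integrate \eqref{e:key} against $\chi$ in the second variable. The term with $\partial_{22}$ becomes $-\frac12\int(t^2\chi)'\,\partial_2D_N\,dt$, which is bounded. Hence, in distributions on $(\lambda_1,\infty)$,
$$\tfrac12s^2u''+\rho sv'\le K+KN^{-2}s^2,\qquad\text{so}\qquad\Big(u'+\frac{2\rho v}s\Big)'\le\frac K{s^2}+\frac K{N^2}.$$
It follows that $u'(s')\le u'(s)+K/s+Ks'/N^2$ for almost all $\lambda_1<s<s'$. Fix $\e>0$ and average over $s'\in(s,\e N^2)$. This gives
$$u'(s)\ge\frac{u(\e N^2)-u(s)}{\e N^2-s}-\frac Ks-K\e .$$
By \eqref{e:uv} and Theorem~\ref{thm:scale}(d), the quotient tends to $W_1(\e)/\e$ as $N\to\infty$, uniformly for $s\in[\lambda_1,x_1]$. Integrate over this interval, let $N\to\infty$, and then let $\e\to0$. We obtain
$$\liminf_{N\to\infty}u(x_1)\ge\gamma_1(x_1-\lambda_1)-K\log(x_1/\lambda_1).$$
Finally, $D_N(x,\al)\ge D_N((x_1,\lambda_2),\al)\ge u(x_1)-k_2$.
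\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(I) If $\Theta<\infty$, then $W(y)\le\Theta|y|^2$ by monotonicity, and Theorem~\ref{thm:scale}(c) applies. If $\gamma=0$ and $\rho\le0$, use Theorem~\ref{thm:upper}.

(II) Combine Theorems~\ref{thm:upper} and~\ref{thm:slow}.

(III) By Theorem~\ref{thm:fail}, there is $x^*\in\cS$ with $\liminf_ND_N(x^*,\al)>0$ for all $\al$. Lemma~\ref{lem:spread} gives the lower bound, and Theorem~\ref{thm:scale}(a) gives the upper bound.
\end{proof}

\section{Examples}\label{sec:exm}

We first give a condition for $\Theta=\infty$ that can be read off the coefficients. For $\rho\in(0,1)$, put
$$\zeta_\rho=\frac\pi2\sqrt{\frac{1-\rho}\rho}.$$
If $\zeta$ equals $\log(y_2/y_1)$ plus a constant, a direct computation gives
\begin{equation}\label{e:hom}
\cL_0\big(y_1y_2\phi(\zeta)\big)=y_1y_2\big[(1-\rho)\phi''(\zeta)+\rho\phi(\zeta)\big].
\end{equation}

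\begin{lem}\label{lem:crit}
Let $\rho\in(0,1)$, $d_0=-(q_1A_{12}+q_2A_{21})$, and $d_1=\sqrt{q_1A_{11}q_2A_{22}}$. If $d_0>2d_1\rho\cosh\zeta_\rho$, then $\Theta=\infty$.
\end{lem}

\begin{proof}
Suppose $\Theta<\infty$. The functions $u_s(y)=s^{-2}W(sy)$ satisfy
$$0\le u_s\le\Theta|y|^2,\qquad\cL_0u_s+q\cdot B+sB\cdot\nabla u_s\le0 .$$
The last term tends to zero in distributions as $s\to0$. Let $u$ be a weak-$*$ limit point in $L^\infty_{\rm loc}$ of $T^{-1}\int_T^{2T}u_{e^{-t}}\,dt$ as $T\to\infty$. Then $u$ is nonnegative and homogeneous of degree two, and $\cL_0u+q\cdot B\le0$.

Let $\zeta=\log(y_2/y_1)+\frac12\log\big(q_2A_{22}/(q_1A_{11})\big)$, so that $q\cdot B=y_1y_2(d_0-2d_1\cosh\zeta)$. Write $u=y_1y_2\phi(\zeta)$ with $\phi\ge0$. By \eqref{e:hom},
\begin{equation}\label{e:ode}
(1-\rho)\phi''+\rho\phi+d_0-2d_1\cosh\zeta\le0\quad\text{on }\R .
\end{equation}
Let $\psi(\zeta)=\cos(\pi\zeta/(2\zeta_\rho))$ for $|\zeta|\le\zeta_\rho$, and let $\psi=0$ elsewhere. Then $(1-\rho)\psi''+\rho\psi$ is a sum of two positive point masses. Testing \eqref{e:ode} against mollifications of $\psi$ therefore gives $\int\psi\,(d_0-2d_1\cosh\zeta)\,d\zeta\le0$. Integration by parts shows that $\int\psi\cosh\zeta\,d\zeta=\rho\cosh\zeta_\rho\int\psi\,d\zeta$. This contradicts the hypothesis.
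\end{proof}

Now consider a prey $X_1$ and a predator $X_2$ with
\begin{equation}\label{e:pp}
\begin{gathered}
b_1(x,\al)=x_1\big(\mu_1(\al)-\eta x_1-x_2\big),\qquad b_2(x,\al)=x_2\big(\mu_2(\al)+2x_1-\eta x_2\big),\\
q=(1,1),\qquad r=(4,r_2),\qquad 0<\eta<\tfrac12,\qquad r_2>1 .
\end{gathered}
\end{equation}
Both species are measured in units of market value. The coefficient $2$ is thus the conversion efficiency multiplied by the ratio of the prices of biomass. The data $\mu,\Gamma,\delta,\lambda$ are arbitrary, and so are $f,p$ subject to (A)(a). In particular, one may take a single regime and no regular control.

Condition (A)(b) holds with $\bar q=(2,1)$, since $\bar q\cdot B=-\eta(2y_1^2+y_2^2)$. Hence $W\le y_1$ and $\gamma_2=0$. Moreover, $m_1=4\eta$ and $q\cdot B=y_1y_2-\eta|y|^2$. If $\Phi$ is nondecreasing in each variable, then
\begin{equation}\label{e:drift}
B\cdot\nabla\Phi\le2y_1y_2\,\partial_2\Phi .
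\end{equation}
We shall also use that $\cL_0\Phi\le0$ for every concave $\Phi$.

\begin{thm}\label{thm:pp}
Consider \eqref{e:pp} with $\rho\in(-1,1)$. There is a number $r^*=r^*(\eta,\rho)$ such that the following hold.
\begin{itemize}
\item[\rm(a)] $1<r^*\le e^{3/\eta}$, and case {\rm(III)} of Theorem~\ref{thm:main} holds if and only if $r_2<r^*$.
\item[\rm(b)] There are absolute constants $\ka,\eta_0>0$ such that $r^*\ge e^{\ka/\eta}$ for $\eta\le\eta_0$.
\item[\rm(c)] Let $r_2\ge r^*$. If $\rho\le0$, case {\rm(I)} holds. If $\rho>0$ and $2\eta\rho\cosh\zeta_\rho<1$, case {\rm(II)} holds.
\item[\rm(d)] For fixed $\rho$ and $r_2$, case {\rm(I)} holds when $\eta$ is close enough to $\frac12$.
\end{itemize}
\end{thm}

\begin{proof}
The class $\cW$ grows with $r_2$, so $W$ and $\gamma_1$ are nonincreasing in $r_2$. Define $r^*=\inf\{r_2>1:\gamma_1=0\}$.

(a) Let $\e=\eta/3$ and $r_2\ge e^{1/\e}$. Put
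$$\phi(t)=\min\{1,\ \e\log(1+k_2t/\e)\},\qquad\Phi(y)=y_1\phi(t),\qquad t=y_2/y_1 .$$
The function $\Phi$ is concave, $\partial_1\Phi=\phi-t\phi'\in[0,1]$, and $\partial_2\Phi=\phi'\in[0,k_2]$. Almost everywhere on $\{\phi=1\}$ we have $B\cdot(q+\nabla\Phi)=\bar q\cdot B\le0$. On $\{\phi<1\}$ we have $t<\e$ and $t\phi'\le\e$. There \eqref{e:drift} gives
$$B\cdot(q+\nabla\Phi)\le y_1^2(t-\eta+2t\phi')\le0 .$$
Thus $\Phi\in\cW$. Since $\Phi(y_1,0)=0$, we get $\gamma_1=0$ and $r^*\le e^{3/\eta}$.

As $r_2\downarrow r^*$, the functions $W$ increase locally uniformly to a function $W^*$. By (F2) and \eqref{e:trace}, $W^*$ satisfies \eqref{e:super} with $k_2=r^*-1$, and $W^*(s,0)\le4\eta s^2$.

Suppose $r^*=1$. Then $W^*(y)=u(y_1)$, where $u'\ge0$ and $0\le u(s)\le4\eta s^2$. The viscosity inequality at the points $(s,s)$ gives
$$\tfrac12u''-(1+\eta)u'+1-2\eta\le0 .$$
By (F1), the function $u'-2(1+\eta)u+2(1-2\eta)s$ is nonincreasing. Its average over $(0,s)$ tends to zero with $s$, so it is nonpositive. Hence
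$$u'(s)\le8\eta(1+\eta)s^2-2(1-2\eta)s<0$$
for almost all small $s$, a contradiction. So $r^*>1$. For $r_2=r^*$ we have $W\le W^*$, and therefore $\gamma_1=0$. This proves (a).

(b) Suppose $\gamma_1=0$. Let $\xi$ solve $d\xi_i=B_i(\xi)dt+\xi_i\,dw_i$, and put $S=2\xi_1+\xi_2$ and $\zeta=\log(\xi_2/\xi_1)$. Then
\begin{align*}
d\log S&=dM-\tfrac12d\langle M\rangle-\eta S^{-1}(2\xi_1^2+\xi_2^2)\,dt,\\
d\zeta&=\big((2+\eta)\xi_1+(1-\eta)\xi_2\big)dt+d(w_2-w_1),
\end{align*}
where $M$ is a continuous martingale with $M(0)=0$ and $d\langle M\rangle\le dt$. The last drift term in the first line is at most $\eta S$ in absolute value. The drift of $\zeta$ is at least $S/2$.

Let $T=10^{-6}$ and $\eta<T^2/3$. Choose the initial point $y$ so that
$$S(0)=S_0:=T/\eta,\qquad\zeta(0)=1-T^2/(3\eta)<0 .$$
Let $\sigma$ be the minimum of $T$ and the exit time from the region
$$|\log(S/S_0)|<0.1,\qquad\zeta(0)-2<\zeta<0 .$$
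By Doob's inequality, with probability at least $0.98$ we have $|M|\le0.01$ and $|w_2-w_1|\le1$ on $[0,\sigma]$. On this event, for $t\le\sigma$,
$$|\log(S(t)/S_0)|\le0.01+T/2+2T^2<0.1,\qquad\zeta(t)\ge\zeta(0)-1+0.45S_0t .$$
The last bound is positive at $t=T$. So on this event $\zeta(\sigma)=0$, and $\xi_1(\sigma)+\xi_2(\sigma)=\frac23S(\sigma)\ge0.6S_0$. Apply (F3) to $W+y_1+y_2$, and use $W(y)\le4\eta y_1^2+k_2y_2$ and $y_1\le S_0/2$. We find
$$0.58S_0\le W(y)+y_1+y_2\le y_1+4\eta y_1^2+r_2y_2\le S_0\big(\tfrac12+T+\tfrac12r_2e^{\zeta(0)}\big).$$
Hence $r_2\ge0.1\exp\big(T^2/(3\eta)-1\big)$, which proves (b).

(c) Here $\gamma=0$ by (a). Apply Theorem~\ref{thm:main}, and Lemma~\ref{lem:crit} with $d_0=1$ and $d_1=\eta$.

(d) Put $\e=1-2\eta$ and $\Phi_0=\min\{\e y_1,k_2y_2/2\}$. Where the first term is the smaller,
$$B\cdot(q+\nabla\Phi_0)\le(1-\e)y_1y_2-\eta|y|^2\le0 .$$
Where the second is the smaller, \eqref{e:drift} gives
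$$B\cdot(q+\nabla\Phi_0)\le y_1^2(2\e/k_2+2\e-\eta),$$
which is negative for small $\e$. As $\Phi_0$ is concave, $\Phi_0\in\cW$ and $W\le\Phi_0$ for small $\e$.

Now let $\zeta=\log(y_2/y_1)$ and $\phi(\zeta)=(\cosh n\zeta)^{-1/n}$, where $n\ge1$ and $n(1-\rho)>\rho$. Then $|\phi'|\le\phi\le1$. The function $(1-\rho)\phi''+\rho\phi$ is bounded, and it is negative at $0$. So there are $a,\ka>0$, depending only on $\rho$, such that
$$a\big[(1-\rho)\phi''+\rho\phi\big]+1-\cosh\zeta\le-2\ka\cosh\zeta\quad\text{on }\R .$$
Let $\Phi=ay_1y_2\phi(\zeta)$. Then $0\le y_i\partial_i\Phi\le2\Phi$, and \eqref{e:hom} gives
$$\cL_0\Phi+q\cdot B\le(\e/2-\ka)|y|^2 .$$
On $\{\Phi<W\}$ we have $\Phi<\Phi_0$. There $\partial_1\Phi\le2\e$ and $\partial_2\Phi\le k_2$, while $B\cdot\nabla\Phi\le4\e y_1^2$ by \eqref{e:drift}. For small $\e$, Lemma~\ref{lem:comp} gives $W\le\Phi\le ay_1y_2$. Thus $\gamma=0$ and $\Theta<\infty$.
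\end{proof}

\begin{exm}\label{exm:1}
In \eqref{e:pp} take $\eta=2/5$, $r_2=4$ and $\rho=3/5$. The concave function $\Phi=\min\{y_1/6,3y_2\}$ belongs to $\cW$. Indeed, for $y_2>y_1/18$,
$$B\cdot(q+\nabla\Phi)=-\tfrac7{15}y_1^2+\tfrac56y_1y_2-\tfrac25y_2^2\le0,$$
because $\frac{25}{36}<\frac{56}{75}$. For $y_2<y_1/18$ we have $B\cdot(q+\nabla\Phi)\le7y_1y_2-\frac25y_1^2\le0$. So $\gamma=0$. Next, $\zeta_\rho<1.3$ and $\cosh1.3<2$, so $2\eta\rho\cosh\zeta_\rho<0.96$. Case (II) holds with $\theta=1/4$. On compact subsets of $\cS^\circ$, for large $N$,
$$\frac{\ka}{\sqrt{N\log N}}\le V_N(x,\al)-q\cdot(x-\lambda)\le\frac K{\sqrt{N\log N}} .$$
The same model with $\rho=0$ has $D_N=O(N^{-2}\log N)$.
\end{exm}

\begin{exm}
Given $a\in(0,2)$, take $\rho=(2-a)/(2+a)$. Choose $\eta<\frac12$ with $2\eta\rho\cosh\zeta_\rho<1$, and let $r_2=e^{3/\eta}$. By Theorem~\ref{thm:pp}, the liquidation limit holds, and its exact rate at interior states is $N^{-a}(\log N)^{-1/2}$.
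\end{exm}

\begin{exm}
Let the noises be independent, and fix any $r_2>1$. If $\eta$ is small enough, then $\gamma_1>0$ by Theorem~\ref{thm:pp}. The liquidation limit then fails at every interior state. By Theorems~\ref{thm:upper} and~\ref{thm:fail},
$$\gamma_1x_1-K\log(2+x_1)\le\liminf_{N\to\infty}D_N(x,\al)\le\limsup_{N\to\infty}D_N(x,\al)\le\gamma_1x_1 .$$
So for large $N$ a large stock of prey is worth about $1+\gamma_1$ per unit, although it sells for $1$. Renewing is essential to this effect. If $Z\equiv0$ is imposed, the value is at most the value for $r_2=e^{3/\eta}$, and the excess is $O(N^{-2}\log N)$.
\end{exm}

\section{Further Remarks}\label{sec:rem}

The single-species liquidation limit of \cite{TLY} does not extend to two interacting species without further conditions, and neither does its rate. For the systems considered here, the exact condition for the limit is $\gamma=0$. The growth rates, the switching, the discount rate, the levels $\lambda_i$ and the regular control have no influence on which case occurs. The sign of $q\cdot B$, the rate at which the interaction creates market value, does not decide the case either. It is positive on the diagonal in all the models \eqref{e:pp}, and these realize all three cases.

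Some questions remain open. In case (I) we give only an upper bound, and we do not know whether its logarithm can be removed. In case (III) we bound the lower and upper limits of $D_N$, but we do not prove that they agree. Our proofs use two species and equal noise intensities, and we make no claim about the possible rates for larger systems or unequal intensities.

\end{document}
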